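\documentclass[pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\I}{\operatorname{I}}
\newcommand{\Ent}{\operatorname{H}}
\newcommand{\Imem}{\I_\text{mem}}
\newcommand{\Ifut}{\I_\text{fut}}
\newcommand{\Inp}{\dot{\I}_\text{np}}
\newcommand{\Past}{\overleftarrow{X}}
\newcommand{\Future}{\overrightarrow{X}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Abet}{\mathcal{A}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{When Efficient Sensors Must Predict:\\
Least Dissipation at Nearly Perfect Memory\\
in Conditionally Markovian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sensor that remembers its input at the least thermodynamic cost is widely
expected to predict that input as well. We determine when this is so, in the
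limit of nearly perfect instantaneous memory, for finite-state conditionally
Markovian sensors of unrestricted size and speed. The input is any stationary,
nonconstant, finite-alphabet process in continuous time that has switching
intensities and a finite entropy rate. If the sensor may miss only $\eta$ nats
of the present symbol, its least power in thermal units is
$\nu\log[\nu\log(1/\eta)/(e\eta)]+h+\kappa+o(1)$. Here $\nu$ is the input's
switching rate, $h$ is its entropy rate, and $\kappa\ge0$ is a variational
constant. The constant vanishes exactly when the input's causal state changes
only when its symbol does. In that case the least dissipative sensors become
optimal predictors, although prediction is never rewarded. In every other case
they do not. This exception disappears when many independent copies of the
input are sensed jointly, because each copy serves as a clock for the others.
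We also ask whether the nonpredictive information rate is a tight bound on
power. For one semi-Markov input with finite excess entropy, sensors can close
the gap only by giving up all prediction beyond the present symbol. For many
copies of an input, any sensor's performance can be approached at a power per
copy arbitrarily close to its nonpredictive information rate.
\end{abstract}

\maketitle

\paragraph*{Introduction}
A molecular sensor is an information engine with no operator. Nothing schedules
its measurements or resets its memory. It simply relaxes under whatever input
is present. Still et al.\ \cite{Still} showed that the power it spends is at
least the rate at which its memory of the present input fails to carry over to
the next instant; see Refs.~\cite{BHS,HE} for continuous time. They concluded
that a system that keeps memory with maximal efficiency has to be predictive.
If so, selection for economy alone would produce predictors.

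The inequality does not settle this. Marzen and Crutchfield \cite{MC}, who
calculated memory, prediction, and power for sensors in semi-Markov
environments, noted two difficulties. In continuous time, information about
the next instant reduces to information about the present, so they measured
prediction against the whole future. And nothing guaranteed that the bound
could be attained. For their Hill molecule it accounts for about a quarter of
the power, while about one percent of the predictable information goes beyond
the present symbol.

Related studies compared prediction with dissipation in biochemical networks
\cite{Becker} and questioned the bound as a measure of performance
\cite{Brittain}. Quenneville and Sivak \cite{QS} showed that fast two-state
sensors of two-state Markov inputs attain it. The closest results linking
efficiency to prediction concern discrete-time ratchets, among which the best
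work extractors are predictive \cite{Garner,Boyd}. Those devices are stepped by
an external clock whose cost is not counted. An autonomous sensor has to keep
time for itself.

Here we optimize over all finite-state sensors, for any stationary nonconstant
finite-alphabet input with switching intensities and finite entropy rate. In
the limit of nearly perfect memory we find (i) the least power, up to a
vanishing error, (ii) a necessary and sufficient condition for efficiency to
force optimal prediction, and (iii) that efficiency always forces it, per
input, when many independent copies are sensed together. We then show (iv) that
the bound of Ref.~\cite{Still} is attainable collectively at every level of
memory. It is not attainable by a lone sensor that truly predicts a semi-Markov
input with finite excess entropy. All proofs are in the Supplementary Materials
(SM).

\paragraph*{\textbf{Background}}
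We use the setting of Ref.~\cite{MC}, with a wider class of inputs. Logarithms
are natural and $\av{\cdot}$ denotes expectation.

\paragraph*{Environment}
The input $X_t$, $t\in\mathbb R$, is a right-continuous step process on a
finite alphabet $\Abet$, each symbol of which has positive probability. A
change of symbol is a \emph{switch}, and the interval between two switches is a
\emph{dwell}. The past $\Past=(X_t)_{t\le0}$ and the future
$\Future=(X_t)_{t\ge0}$ both contain the present symbol $X=X_0$. We identify
the \emph{causal state} $\St^+_t$ \cite{Shalizi} with the conditional law of
$(X_{t+u})_{u\ge0}$ given the input up to time $t$. The \emph{excess entropy}
$\EE=\I[\Past;\Future]$ may be infinite.

Call the input \emph{admissible} if it is stationary, is almost surely not
constant, and its switches into each symbol $x'$ have an intensity
$\lambda_t(x')$, given the past, with $\av{\lambda(x')\log^+\lambda(x')}<\infty$.
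The intensity of the current symbol is zero, and we put
$|\lambda|=\sum_{x'}\lambda(x')$. The switching rate and the entropy rate
\cite{McFadden,MC2},
\[
\nu=\av{|\lambda|},\qquad
h=\sum_{x'}\av{\lambda(x')-\lambda(x')\log\lambda(x')},
\]
are then finite. The unifilar hidden semi-Markov inputs of Ref.~\cite{MC} are
admissible whenever their dwell-time densities are bounded and have finite
means.

Call the input \emph{event-driven} if, for each $s>0$, we have
$\St^+_s=\St^+_0$ almost surely on the event that no switch occurs in $(0,s]$.
Waiting then teaches an observer nothing. Any stationary sequence of symbols
played with independent unit-rate exponential dwells is event-driven, however
long its memory. A semi-Markov input is event-driven only if it is Markov.

\paragraph*{Sensory channel}
A \emph{sensor} has finitely many states and jumps from $y$ to $y'$ at rate
$k_{y\to y'}(x)$ while the input is $x$. It does not act on the input. Each
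rate matrix $M(x)$ is irreducible, and each allowed jump has an allowed
reverse. There is then a unique steady state, in which the sensor's present
state is $Y$. The sensor is \emph{passive} if every $M(x)$ obeys detailed
balance, so that the input supplies all of its energy. We place no limit on the
number of states or on the rates.

Write $p(x,y)$ for the law of $(X,Y)$. The fluxes of sensor jumps and of input
switches are
\[
J_x(y,y')=p(x,y)\,k_{y\to y'}(x),\qquad
n(x,x',y)=\av{\lambda(x')\,1_{X=x,\,Y=y}}.
\]

\paragraph*{\textbf{Sensor Efficiency and Prediction}}
We first define the metrics, then state the results, and finally apply them to
two environments.

\paragraph*{Metrics of prediction and dissipation}
The instantaneous memory is $\Imem=\I[Y;X]$, and the total predictable
information is $\Ifut=\I[Y;\Future]\le\EE$. The temperature-normalized power
and the nonpredictive information rate are
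\[
\beta P=\sum_{x,\,y\ne y'}J_x(y,y')\log\frac{k_{y\to y'}(x)}{k_{y'\to y}(x)},
\qquad
\Inp=\sum_{x\ne x',\,y}n(x,x',y)\log\frac{p(x,y)}{p(x',y)}.
\]
The first is the rate of heat release. For a passive sensor it equals the work
rate used in Ref.~\cite{MC}. The second is Eq.~(8) of that reference.

Two more quantities are needed. The \emph{excess dissipation}
$D=\beta P-\Inp\ge0$ is the slack in the bound of Ref.~\cite{Still}. The
\emph{regret} is
\[
R=\sum_{x'}\av{\lambda(x')\log\frac{\lambda(x')}{\widehat\lambda(x')}}\ge0,
\qquad \widehat\lambda(x')=\av{\lambda(x')\mid X,Y}.
\]
It is the extra log-loss per unit time incurred by forecasting switches from
$(X,Y)$ instead of from the whole past. A sensor may lower $R$ by running an
internal clock, at the price of raising $D$. The best compromise,
\[
\kappa=\inf_{\text{sensors}}(R+D),
\]
depends only on the input. It is finite, as the one-state sensor shows.

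\paragraph*{Least power for a faithful memory}
Let $\beta P^*(\eta)$ be the infimum of $\beta P$ over sensors with
$\Ent[X|Y]\le\eta$, that is, with $\Imem\ge\Ent[X]-\eta$. This optimization
makes no reference to the future. Put
\[
\Lambda(\eta)=\nu\log\frac{\nu\log(1/\eta)}{e\,\eta}.
\]

\begin{theorem}\label{thm:law}
Let the input be admissible. As $\eta\to0$, every sensor with $\Ent[X|Y]\le\eta$
satisfies
\begin{equation}\label{eq:converse}
\beta P\ge\Lambda(\eta)+h+R+D-o(1),
\end{equation}
with an error term that depends only on the input. Moreover,
\begin{equation}\label{eq:law}
\beta P^*(\eta)=\Lambda(\eta)+h+\kappa+o(1),
\end{equation}
and the same holds if only passive sensors are allowed.
\end{theorem}

A logarithmic cost of reliability is familiar from time-symmetric computation
\cite{Riechers}. Prediction enters through the constant beside it. To be rarely
wrong, a sensor must keep outdated states high in energy, and it falls through
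that gap after every switch. A sensor that knows which switches are likely can
give them shallow gaps, much as a code gives short words to likely messages.

\paragraph*{When efficiency forces prediction}
A sequence of sensors is \emph{efficient} if $\eta=\Ent[X|Y]\to0$ and
$\beta P-\beta P^*(\eta)\to0$. Such sequences always exist. A sequence is
\emph{prescient} if $\I[\Past;X_{[0,s]}\mid Y]\to0$ for every $s>0$. This
implies $\Ifut\to\EE$, and is equivalent to it when $\EE$ is finite.

\begin{theorem}\label{thm:dich}
Let the input be admissible.
\begin{enumerate}
\item[(a)] If it is event-driven, then $\kappa=0$. Every efficient sequence is
prescient and has $\beta P-\Inp\to0$.
\item[(b)] If it is not event-driven, then $\kappa>0$. Every prescient sequence
has $\beta P-\Inp\to\infty$ and $\beta P-\beta P^*(\eta)\to\infty$. In
particular, no efficient sequence is prescient.
\end{enumerate}
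\end{theorem}

The energy released at a switch can also update the sensor's record of the
causal state. When that state drifts between switches, however, the sensor has
to drive its own estimate forward, and doing so precisely takes unbounded
excess dissipation. Part (b) is in this way a relative of the thermodynamic
uncertainty relation \cite{TUR,SST}. It needs no smoothness, mixing, or finite
model of the input.

Efficiency still imposes a standard of prediction in case (b). By
Theorem~\ref{thm:law}, efficient sequences have $R+D\to\kappa$. The SM shows
that $\kappa$ is at most the regret of an observer who knows every past symbol
but no durations. Efficient sensors eventually forecast switches at least as
well as that observer.

\paragraph*{Effect of cooperation on prediction and dissipation}
Now let one sensor receive $m$ independent copies $X^1,\dots,X^m$ of the input.
Let $\beta P^*_m(\eta)$ be the infimum of its power subject to
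$\Ent[X^1,\dots,X^m|Y]\le m\eta$. The symbols $\nu$, $h$, $\Lambda$, and $\EE$
still refer to one copy.

\begin{theorem}\label{thm:many}
Let the input be admissible. As $m\to\infty$ and $\eta\to0$, at any relative
speed,
\[
\frac1m\,\beta P^*_m(\eta)=\Lambda(\eta)+h+o(1),
\]
also among passive sensors. Any sensors that meet the constraint and attain
this power per copy have $R/m\to0$, $D/m\to0$, and $\Ifut/m\to\EE$.
\end{theorem}

Counting the switches of the other inputs measures elapsed time, so the order
of events reveals their timing. Coupling is known to help noisy receptors that
share a signal \cite{NSS}. Here the signals are independent, and coupling
nevertheless saves $\kappa$ per input. The saving is positive exactly when the
input is not event-driven.

The last result holds at every level of memory. Semi-Markov inputs are as in
Ref.~\cite{MC}: the symbols form a Markov chain and, given the symbols, the
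dwell times are independent with densities $\phi_x$.

\begin{theorem}\label{thm:tight}
Let the input be admissible.
\begin{enumerate}
\item[(a)] Suppose it is semi-Markov with $\EE<\infty$. For every $\epsilon>0$
there is $c>0$ such that every sensor with $\Ifut-\Imem\ge\epsilon$ has
$\beta P\ge\Inp+c$.
\item[(b)] Take any sensor of one copy, with metrics $\Imem$, $\Ifut$, and
$\Inp$, and any $\gamma>0$. There is a constant $C$ such that, for every $m$,
some passive sensor of $m$ independent copies has instantaneous memory at least
$m(\Imem-\gamma)$, total predictable information at least $m(\Ifut-\gamma)$,
and power at most $m(\Inp+\gamma)+C$.
\end{enumerate}
\end{theorem}

Part (b) runs standard quasistatic protocols \cite{Parrondo} from one shared
internal clock. The idea that control has a subextensive cost appears in
Ref.~\cite{Machta}.

\paragraph*{Two environments}
Let the input cycle through $0,1,0,2,\dots,0,q$ with unit-rate exponential
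dwells. It is event-driven with $\nu=h=1$, so
$\beta P^*(\eta)=\Lambda(\eta)+1+o(1)$. A forecast based on the present symbol
alone has regret $\frac12\log q$. Sensors that forecast no better waste at
least that much power in the limit.

Now take the ligand environment of Ref.~\cite{MC}. Two concentrations alternate
with $\phi_x(\tau)=r_x^2\tau e^{-r_x\tau}$ and $r_x\in\{4,5\}$. This input is
not event-driven, so efficient lone sensors fall short of optimal prediction.
The SM gives
\begin{equation}\label{eq:example}
0<\kappa\le\nu(\log2-\gamma_E)\approx0.116\,\nu,\qquad
\beta P-\Inp\ge14\,(\Ifut-\Imem),
\end{equation}
where $\gamma_E$ is Euler's constant. The second inequality holds for every
sensor in this environment, including Hill molecules of any cooperativity.

\paragraph*{\textbf{Conclusion}}
For admissible inputs and nearly perfect memory, whether efficient sensors must
predict optimally depends on the need to keep time. If the causal state changes
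only at switches, they must. If it drifts between switches, a lone efficient
sensor does not, while a large cooperating population does. In the first and
last cases the least power is fixed by the input's switching rate and entropy
rate.

The results have limits. Theorems~\ref{thm:law}--\ref{thm:many} are asymptotic,
and prediction affects a bounded term beside a divergent one. We have
determined when $\kappa$ vanishes, but in general we have only a variational
formula for its value. Our constructions also allow many states and fast rates,
which real molecules may lack.

\clearpage
\begin{center}
{\large Supplementary Materials}\\
\emph{When Efficient Sensors Must Predict}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

The input is admissible throughout, and $\KL$ denotes relative entropy.

\section{Steady states and the cost of memory}

A dwell of length $\tau$ in symbol $x$ acts on a sensor by the stochastic
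matrix $e^{\tau M(x)}$. Consider the product of the matrices of the last $N$
dwells, including the current unfinished one. Call a driven device
\emph{forgetful} if, almost surely, the columns of this product approach one
another as $N\to\infty$. Their common limit is the steady-state law of the
device given the input past. Sensors are forgetful. Indeed, their transition
matrices over successive unit time intervals are strictly positive and form a
stationary sequence, so the product of the contraction coefficients tends to
zero.

Fixing $N$ and then letting it grow gives a continuity principle:
\begin{quote}
(C) If the dwell matrices of a family of sensors on a fixed state space
converge to those of a forgetful device, so do their steady-state laws given
the input past.
\end{quote}
When these conditional laws converge in probability, $p$, $n$, $\Imem$, and
$\Ifut$ converge by dominated convergence.

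Since there is no feedback, the switching intensities are unchanged when the
sensor's history is added to the input's. Stationarity therefore gives
\begin{equation}\label{eq:balance}
\sum_{y'}[J_x(y,y')-J_x(y',y)]=\sum_{x'}[n(x',x,y)-n(x,x',y)].
\end{equation}
Multiplying by $\log p(x,y)$ and summing yields the known expression
\cite{HE}
\begin{equation}\label{eq:D}
D=\sum_{x,\,y\ne y'}J_x(y,y')\log\frac{J_x(y,y')}{J_x(y',y)}.
\end{equation}
Suppose a transition is a sum of several mechanisms, each with its own reverse.
By the log-sum inequality, evaluating Eq.~\eqref{eq:D} mechanism by mechanism
gives an upper bound on $D$. The same is then true of $\beta P=\Inp+D$.

Because $\widehat\lambda(x')=n(X,x',Y)/p(X,Y)$, we have
\begin{equation}\label{eq:R}
R=\nu-h-\sum n(x,x',y)\log\frac{n(x,x',y)}{p(x,y)}.
\end{equation}
Consequently,
\begin{equation}\label{eq:identity}
\beta P=B-\nu+h+R+D,\qquad
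B=\sum n(x,x',y)\log\frac{n(x,x',y)}{p(x',y)}.
\end{equation}

\begin{lemma}\label{lem:B}
Let $V$ be a finite-valued random variable defined jointly with $(X,\lambda)$.
Define $p$, $n$, and $B$ with $V$ in place of $Y$. If $\Ent[X|V]\le\eta$, then
$B-\nu\ge\Lambda(\eta)-o(1)$, where the error depends only on the law of
$(X,\lambda)$.
\end{lemma}

\begin{proof}
Fix $\gamma\in(0,1)$. Let $\hat x(v)$ be a most probable symbol given $V=v$,
and let $\epsilon_v$ be its conditional error probability. The entropy
$\Ent[X|V=v]$ is at least $\epsilon_v$ and at least
$\epsilon_v\log(1/\epsilon_v)$. Call $v$ \emph{confident} if
$\epsilon_v\le\eta^{1-\gamma}$. The second entropy bound gives
\[
\Pr(V\text{ confident},\ X\ne\hat x(V))
\le\delta:=\frac{\eta}{(1-\gamma)\log(1/\eta)}.
\]
Let $G$ be the event that $V$ is confident and $X=\hat x(V)$. The first entropy
bound gives $\Pr(G^c)\le\eta^\gamma+\eta\le2\eta^\gamma$. Switches that start
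outside $G$ thus have rate
\[
b=\av{|\lambda|1_{G^c}}\le2\eta^{\gamma/2}
+\frac{2\av{|\lambda|\log|\lambda|\;1_{|\lambda|>\eta^{-\gamma/2}}}}
{\gamma\log(1/\eta)}
=o\!\left(\frac1{\log(1/\eta)}\right).
\]
Split $B$ according to whether the switch starts in $G$. In the first part,
each $p(x',v)$ with $v$ confident and $x'\ne\hat x(v)$ occurs once as a
denominator, so the denominators sum to at most $\delta$. In the second part
they sum to at most $|\Abet|$. The log-sum inequality gives
\[
B\ge(\nu-b)\log\frac{\nu-b}{\delta}+b\log\frac{b}{|\Abet|}
=\nu+\Lambda(\eta)+\nu\log(1-\gamma)-o(1).
\]
Finally let $\gamma\to0$.
\end{proof}

Equation~\eqref{eq:identity} and Lemma~\ref{lem:B} prove
Eq.~\eqref{eq:converse}.

\section{Sensors that attain the bound}

We first show that chemical fuel is unnecessary. The statement is similar in
spirit to the imitation of driven steady states by periodic pumping \cite{Raz}.
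Here the pump is the given input.

\begin{lemma}\label{lem:passive}
For any sensor there are passive sensors, with states $(y,\ell)$, whose powers
converge to its power and for which the law of $y$ given the input past
converges in probability to that of the given sensor.
\end{lemma}

\begin{proof}
By (C) we may perturb the rates slightly so that, for some $\theta>0$, every
$d_x(y,y')=\theta^{-1}\log[k_{y\to y'}(x)/k_{y'\to y}(x)]$ is an integer. Add a
counter $\ell_x\in\{-N,\dots,N\}$ for each symbol. Under input $x$, assign the
energy
\[
\beta E=-\theta\ell_x+3\log N\cdot\#\{x'\ne x:\ell_{x'}\ne0\}
\]
and allow three kinds of move.
\begin{enumerate}
\item The jump $y\to y'$ occurs at its original rate and adds $d_x(y,y')$ to
$\ell_x$. It is blocked if the counter would leave its range.
\item For $x'\ne x$, the counter $\ell_{x'}$ jumps from any nonzero value to
$0$ at rate $N^{-1/2}$, and from $0$ to each nonzero value at rate $N^{-7/2}$.
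\item Any state jumps to any other at rate
$N^{-|\Abet|-2}\min(1,e^{-\beta\Delta E})$.
\end{enumerate}
All three obey detailed balance for $E$, and the third ensures irreducibility.

Fix $T$ and let $N\to\infty$. The input is almost surely not constant. By the
ergodic theorem it therefore spends a positive fraction of time away from each
symbol. So, with probability tending to one, every counter is zero at some time
in $[-N^{3/4},-T]$. Also with probability tending to one, the interval
$[-N^{3/4},0]$ contains at most $N^{7/8}$ moves of kind 1, no move of kind 2
away from zero, and no move of kind 3.

On these events nothing is blocked during $[-T,0]$, and $y$ follows the
original dynamics there. Letting $T\to\infty$ and using forgetfulness proves
convergence of the conditional law. The heat rate of kind 1 then converges to
the original power. Kinds 2 and 3 contribute $O(N^{-1/2}\log N)$ and
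$O(N^{-1})$.
\end{proof}

It is convenient to design idealized devices that can update instantly at a
switch. An \emph{automaton} consists of a finite set
$\mathcal W=\bigsqcup_x\mathcal W_x$, maps $T_x:\mathcal W\to\mathcal W_x$
that fix each point of $\mathcal W_x$, and rates $k(w,w')$ within each
$\mathcal W_x$. Each allowed jump has an allowed reverse. In a dwell of symbol
$x$ the automaton first applies $T_x$ and then moves with rates $k$. We require
it to be forgetful.

Let $W$ be its present state and $p(w)$ the law of $W$. Put
$J(w,w')=p(w)k(w,w')$ and $n(w,x)=\av{\lambda(x)1_{W=w}}$. Define $D$ as in
Eq.~\eqref{eq:D}, and define $R$ using $\widehat\lambda=\av{\lambda\mid W}$.
Every sensor gives an automaton with the same $R$ and $D$, by taking $w=(x,y)$
and $T_{x'}(x,y)=(x',y)$.

\begin{lemma}\label{lem:latch}
Let an automaton have regret $R$ and excess dissipation $D$. As $\eta\to0$,
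there are passive sensors with $\Ent[X|Y]\le\eta$ and
$\beta P\le\Lambda(\eta)+h+R+D+o(1)$.
\end{lemma}

\begin{proof}
Fix a small $\gamma>0$. For $w\notin\mathcal W_x$, set
$c(w,x)=n(w,x)/[\nu\,p(T_xw)]$ if $n(w,x)>0$, and $c(w,x)=\gamma$ otherwise.
Note that $n(w,x)>0$ implies $p(T_xw)>0$. Then
$a:=\sum c(w,x)\,p(T_xw)=1+O(\gamma)$.

Build a sensor on $\mathcal W$ with a small parameter $\delta$. Under input $x$
it has three mechanisms:
\begin{enumerate}
\item the rates $k$ on $\mathcal W_x$;
\item for each \emph{outdated} state $w\notin\mathcal W_x$, a jump to $T_xw$ at
rate $\delta^{-2}$, with reverse rate $c(w,x)\,\delta^{-1}$;
\item jumps at rate $\delta$ between all pairs of states, which release no
heat.
\end{enumerate}
Mechanism 2 preserves $T_xY$. During a dwell of fixed length, the expected time
spent in outdated states is $O(\delta)$, as is the probability of ending in
one. The dwell matrices thus converge to the automaton's as $\delta\to0$, and
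(C) applies.

Let $\tilde p(x,w)$ be the sensor's steady state. For $w\notin\mathcal W_x$, the
net flux through mechanism 2 is
\begin{align*}
j(w,x)&:=\delta^{-2}\,\tilde p(x,w)-c(w,x)\,\delta^{-1}\,\tilde p(x,T_xw)\\
&\phantom{:}=\av{\lambda(x)1_{Y=w}}-\av{|\lambda|1_{X=x,\,Y=w}}+O(\delta),
\end{align*}
by Eq.~\eqref{eq:balance}. Hence $j(w,x)\to n(w,x)$ and
$\sum j\le\nu+O(\delta)$. Also
$\tilde p(x,w)=\delta\,c(w,x)\,\tilde p(x,T_xw)+O(\delta^2)$, so
\[
\Pr(Y\notin\mathcal W_X)=(a+o(1))\,\delta.
\]
Adding the heat of the mechanisms gives
\[
\beta P\le\sum J(w,w')\log\frac{k(w,w')}{k(w',w)}+\nu\log\frac1\delta
-\sum n(w,x)\log c(w,x)+o(1).
\]
By the choice of $c$,
\[
-\sum n\log c=\nu\log\nu-\sum n(w,x)\log\frac{n(w,x)}{p(w)}
+\sum n(w,x)\log\frac{p(T_xw)}{p(w)}.
\]
The first sum on the right is $\nu-h-R$, as in Eq.~\eqref{eq:R}. The second is
$\sum J(w,w')\log[p(w)/p(w')]$, because $\av{\log p(W)}$ is constant in time.
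Therefore
\[
\beta P\le\nu\log\frac{\nu}{e\delta}+h+R+D+o(1).
\]
Take $\delta=(1-\gamma)\eta/[a\log(1/\eta)]$. Fano's inequality gives
$\Ent[X|Y]\le(1-\gamma+o(1))\eta<\eta$, and the power is at most
$\Lambda(\eta)+h+R+D+O(\gamma)+o(1)$. Apply Lemma~\ref{lem:passive}, and let
$\gamma$ tend to zero slowly enough with $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Equation~\eqref{eq:converse} gives the lower bound in Eq.~\eqref{eq:law}. For
the upper bound, apply Lemma~\ref{lem:latch} to sensors whose $R+D$ approaches
$\kappa$.
\end{proof}

Comparing Lemma~\ref{lem:latch} with Eq.~\eqref{eq:law} also shows that
\begin{equation}\label{eq:kappa}
\kappa\le R+D\quad\text{for every automaton.}
\end{equation}

\section{Prediction with bounded excess dissipation}

We use two facts about nonexplosive point processes with finitely many types of
event \cite{Jacod}. First, suppose two laws on $[0,s]$ have intensities $a$ and
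$b$, with $a=0$ wherever $b=0$. Their relative entropy is the mean, under the
first law, of $\int_0^s\sum[a\log(a/b)-a+b]\,dt$. Second, in the filtration
generated by an initial $\sigma$-field and the events, every martingale is its
initial value plus an integral of predictable processes against the compensated
counting processes.

\begin{lemma}\label{lem:regret}
Every sensor satisfies $\I[\Past;X_{[0,s]}\mid X,Y]\le sR$.
\end{lemma}

\begin{proof}
Given $(\Past,Y)$, the joint input--sensor path on $[0,s]$ has intensities
$\lambda$ and $k$. Compare it with the Markov chain started at $(X,Y)$ that has
switching rates $n(x,x',y)/p(x,y)$ and sensor rates $k$. By the first fact and
stationarity, the mean relative entropy is $sR$. Discarding the sensor's path
cannot increase it. Nor can replacing the comparison law, which depends only on
$(X,Y)$, by the true law of $X_{[0,s]}$ given $(X,Y)$.
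\end{proof}

It follows that
\begin{equation}\label{eq:prescient}
\I[\Past;X_{[0,s]}\mid Y]=\Ent[X|Y]+\I[\Past;X_{[0,s]}\mid X,Y]\le\Ent[X|Y]+sR.
\end{equation}
Applying this to the one-state sensor shows that $\EE_s=\I[\Past;X_{[0,s]}]$ is
finite. It increases to $\EE$. Since $Y\to\Past\to\Future$ is a Markov chain,
\begin{equation}\label{eq:Ifut}
\EE\ge\Ifut\ge\EE_s-\I[\Past;X_{[0,s]}\mid Y].
\end{equation}
So prescience implies $\Ifut\to\EE$. When $\EE<\infty$, the converse follows
from $\I[\Past;\Future\mid Y]=\EE-\Ifut$.

For a law $\sigma$ on futures, let $U_s\sigma$ be $\sigma$ conditioned on no
switch in $(0,s]$ and then shifted by $s$. Almost surely,
\begin{equation}\label{eq:flow}
\St^+_{t+s}=U_s\St^+_t\quad\text{if no switch occurs in }(t,t+s].
\end{equation}

\begin{lemma}\label{lem:rigid}
Suppose a sequence of sensors has bounded $D$, and
$\I[\Past;X_{[0,s]}\mid X,Y]\to0$ for every $s$. Then the input is event-driven.
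\end{lemma}

\begin{proof}
\emph{Coordinates for the causal state.}
Use as test functions the finite products of variables
$\int\psi(u)1_{X_u=x}\,du$. Here $\psi$ ranges over a countable $L^1$-dense set
of smooth functions with compact support in $(0,\infty)$. The means of these
test functions determine a law on futures. Each is bounded, depends on a
bounded stretch of the future, and has a bounded derivative under time
translation.

Let $f$ be a finite vector of test functions, $\dot f$ its derivative, and
$F_t=\St^+_t(f)$ its conditional mean. Then
$F_t-\int_0^t\St^+_u(\dot f)\,du$ is a martingale for the input's filtration.
By the representation theorem, $F$ has a version that jumps by a bounded
predictable amount $G_t(x')$ at a switch into $x'$. Between switches it is
absolutely continuous, with velocity
\[
v_t=\St^+_t(\dot f)-\sum_{x'}\lambda_t(x')G_t(x').
\]
For the rest of this proof, $\av{\cdot}$ includes an average over $t\in[0,1]$.
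Both $v$ and $|\lambda|$ are integrable, and neither depends on the sensor.

\emph{The sensor's estimate has vanishing noise.}
Define
\[
g(x,y)=\av{F\mid X=x,\,Y=y},\qquad
\epsilon=F-g(X,Y),\qquad
\epsilon^{x'}=F+G(x')-g(x',Y).
\]
Thus $\epsilon$ is the error of the sensor's estimate, and $\epsilon^{x'}$ is
its value just after a switch into $x'$. The error is uniformly bounded. By the
hypothesis and Pinsker's inequality, it tends to zero in probability.

For a sensor jump $y\to y'$ under input $x$, abbreviate $g=g(x,y)$,
$g'=g(x,y')$, $J=J_x(y,y')$, and $J'=J_x(y',y)$. The jump rate depends only on
$(X,Y)$, and $\av{\epsilon\mid X,Y}=0$. Sensor jumps therefore increase the
mean of $|\epsilon|^2$ at the rate $Q=\sum J\,|g'-g|^2$. That mean is constant
in time. Adding the contributions of drift and switches gives
\begin{equation}\label{eq:noise}
Q+\sum_{x'}\av{\lambda(x')|\epsilon^{x'}|^2}
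=\av{|\lambda|\,|\epsilon|^2}-2\av{\epsilon\cdot v}\longrightarrow0.
\end{equation}

\emph{Without noise there is no drift.}
Let $u$ be a bounded Lipschitz vector field. The mean of
$u(g(X,Y))\cdot\epsilon$ is also constant in time. The same accounting gives
\[
\av{u(g)\cdot v}=\sum J\,u(g')\cdot(g'-g)
-\sum_{x'}\av{\lambda(x')
\big[u(g(x',Y))\cdot\epsilon^{x'}-u(g)\cdot\epsilon\big]}.
\]
The last sum tends to zero by Eq.~\eqref{eq:noise} and the Cauchy--Schwarz
inequality. In the first sum, a jump and its reverse together contribute
\[
(J-J')\,\frac{u(g)+u(g')}2\cdot(g'-g)
+(J+J')\,\frac{u(g')-u(g)}2\cdot(g'-g).
\]
As in Ref.~\cite{SST}, use $(J-J')\log(J/J')\ge2(J-J')^2/(J+J')$ together with
Cauchy--Schwarz. With Eq.~\eqref{eq:D}, this gives
\[
\Big|\sum J\,u(g')\cdot(g'-g)\Big|
\le\|u\|_\infty\sqrt{DQ/2}+\tfrac12\operatorname{Lip}(u)\,Q\longrightarrow0.
\]
Passing to the limit, we obtain $\av{u(F)\cdot v}=0$.

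This holds for all $f$ and $u$. Hence the velocity of each coordinate has
conditional mean zero given $\St^+_t$. But by Eq.~\eqref{eq:flow}, for almost
every $t$ and almost every input,
\[
v_t=\lim_{j\to\infty}j\,\big[(U_{1/j}\St^+_t)(f)-\St^+_t(f)\big],
\]
which is itself a function of $\St^+_t$. So $v=0$. Every coordinate of the
causal state is therefore constant between switches.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}(b)]
Suppose the input is not event-driven. If $\kappa=0$, some sequence of sensors
has $R\to0$ and $D\to0$. This contradicts Lemmas~\ref{lem:regret} and
\ref{lem:rigid}. For a prescient sequence, both terms in the middle of
Eq.~\eqref{eq:prescient} tend to zero. By Lemma~\ref{lem:rigid}, no subsequence
has bounded $D$. So $D\to\infty$, and Theorem~\ref{thm:law} gives
$\beta P-\beta P^*(\eta)\ge D-\kappa-o(1)\to\infty$.
\end{proof}

\section{Event-driven environments}

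A record of past symbols need not determine the causal state of an event-driven
input, since durations may be needed to synchronize to it. We show that
arbitrarily weak measurements of duration suffice.

\begin{proof}[Proof of Theorem~\ref{thm:dich}(a)]
\emph{Structure of the input.}
We first work under the Palm law \cite{BB}. Under it, the sequence of symbols
and dwell times $(x_i,\tau_i)$ is stationary, with $\av{\tau_0}=1/\nu$. The
time-stationary law is recovered by weighting by $\nu\tau_0$ and placing the
origin uniformly in dwell $0$.

Let $\sigma_i$ be the law of the future given the past at the start of dwell
$i$. At a time $a$ into that dwell, the causal state is $U_a\sigma_i$. Since
the input is event-driven, $U_{a+s}\sigma_i=U_a\sigma_i$ for almost every $a$
and all rational $s$ for which these are defined. Letting $a\downarrow0$ gives
$U_s\sigma_i=\sigma_i$.

This is the memoryless property. Given the past, $\tau_i$ is exponential with
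some rate $r(\sigma_i)$, and is independent of the path that follows it. Hence
$\sigma_{i+1}$ is a function of $\sigma_i$ and $x_{i+1}$. During dwell $i$ the
intensity is $\lambda(x')=r(\sigma_i)\Pr(x_{i+1}=x'\mid\sigma_i)$.

\emph{A weak clock.}
Fix $\epsilon\in(0,1)$. Let a bit be set to $0$ at every switch and flip in both
directions at rate $\epsilon$. Write $b_i$ for its value at the end of dwell
$i$. Define the records $z_i=(b_i,x_{i+1})$ and $\xi_i=(\tau_i,x_{i+1})$. Since
$\Pr(b_i=1\mid\sigma_i)=\epsilon/(r(\sigma_i)+2\epsilon)$, the law of $z_i$
given $\sigma_i$ determines $\lambda$.

The state $\sigma_N$ is a function of $\sigma_0$ and $z_0,\dots,z_{N-1}$, and
$z_N$ depends on these only through $\sigma_N$. The same is true with $\xi$ in
place of $z$. The chain rule, stationarity, and data processing give
\begin{align*}
\sum_{N<K}\I[\sigma_0;z_0\mid z_{-N},\dots,z_{-1}]
&=\I[\sigma_0;z_0,\dots,z_{K-1}]\le\I[\sigma_0;\xi_0,\dots,\xi_{K-1}]\\
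&=\sum_{N<K}\big(\I[\sigma_0;\xi_0]-\I[\xi_{-N},\dots,\xi_{-1};\xi_0]\big).
\end{align*}
Comparison with an exponential law of rate $\nu$ shows that
$\I[\sigma_0;\xi_0]\le\log|\Abet|+\av{\log(r/\nu)}$, which is finite by
admissibility. Since $\sigma_0$ is a function of $(\xi_i)_{i<0}$, the terms of
the last sum tend to zero.

The terms of the first sum are
$\Ent[z_0|z_{-N},\dots,z_{-1}]-\Ent[z_0|\sigma_0]$. They decrease with $N$, so
they too tend to zero. The law of $z_0$ given $(z_i)_{i<0}$ thus equals its law
given $\sigma_0$. Hence $\lambda$ is almost surely a function of $(z_i)_{i<0}$.
This remains true under the time-stationary law, to which we now return.

\emph{The automaton.}
Store the current symbol and bit, together with the final symbol--bit pairs of
the previous $L$ dwells. This automaton is forgetful, because its whole state
is overwritten after $L+1$ switches. As $L\to\infty$, martingale convergence
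gives $\widehat\lambda\to\lambda$ almost surely. Since
$R=\sum\av{\lambda\log\lambda-\widehat\lambda\log\widehat\lambda}$, Fatou's
lemma gives $R\to0$.

Let $\tau_+$ be the time since the last switch. Given the input and the earlier
bits, the current bit is $1$ with probability
$\pi=(1-e^{-2\epsilon\tau_+})/2\ge\epsilon\min(\tau_+,1)/4$. Also
$\Pr(\tau_+\le a)\le\nu a$. By the log-sum inequality,
\[
D\le\epsilon\av{(1-2\pi)\log\frac{1-\pi}{\pi}}
\le\epsilon\av{\log\frac1\pi}\le\epsilon\Big(\log\frac4\epsilon+\nu\Big),
\]
uniformly in $L$. Let $L\to\infty$ and then $\epsilon\to0$.
Equation~\eqref{eq:kappa} gives $\kappa=0$.

By Theorem~\ref{thm:law}, every efficient sequence now has $R+D\to0$.
Equation~\eqref{eq:prescient} shows that it is prescient.
\end{proof}

\section{Many independent inputs}

For any admissible input, consider the automaton that stores the last $L$
symbols and has no internal moves. It has $D=0$. As $L\to\infty$, martingale
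convergence, Fatou's lemma, and Eq.~\eqref{eq:kappa} give
\begin{equation}\label{eq:order}
\kappa\le\sum_{x'}
\av{\lambda(x')\log\frac{\lambda(x')}{\av{\lambda(x')\mid\mathcal O}}},
\end{equation}
where $\mathcal O$ is the sequence of symbols up to the present, without
durations.

Independent copies almost surely never switch together. So $m$ copies form an
admissible input with switching rate $m\nu$ and entropy rate $mh$. Write
$\kappa_m$ and $\mathcal O_m$ for its constant and its symbol sequence.

\begin{proof}[Proof of Theorem~\ref{thm:many}]
\emph{The inputs keep time.}
Let $-t_j$ be the time of the $j$th most recent switch of copy $1$. The
sequence $\mathcal O_m$ reveals the symbols of copy $1$. It also reveals how
many switches the other copies have made since time $-t_j$. By the law of large
numbers, that count divided by $(m-1)\nu$ converges almost surely to $t_j$.

Every bounded continuous function of finitely many past symbols and switch
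times of copy $1$ is therefore an $L^1$ limit of functions of $\mathcal O_m$.
Such functions are dense among the integrable functions of that copy's past.
Hence its intensity satisfies $\av{\lambda^1\mid\mathcal O_m}\to\lambda^1$ in
$L^1$. By symmetry, Eq.~\eqref{eq:order}, and Fatou's lemma,
$\kappa_m/m\to0$.

\emph{Upper bound.}
Fix $m_0$. Divide the copies into blocks of size $m_0$, leaving fewer than
$m_0$ single copies. Give each block a passive sensor from
Theorem~\ref{thm:law} with tolerance $m_0\eta$. Its power is at most
$m_0[\Lambda(\eta)+h]+\kappa_{m_0}+o(1)$. Treat each single copy likewise, with
tolerance $\eta$. Powers and conditional entropies add, so
\[
\frac1m\,\beta P^*_m(\eta)\le\Lambda(\eta)+h
+\frac{\kappa_{m_0}}{m_0}+\frac{m_0\kappa}{m}+o(1).
\]
The error is uniform in $m$. Take the joint limit, and then let $m_0\to\infty$.

\emph{Lower bound.}
Choose a copy $i$ uniformly at random and put $V=(i,Y,(X^j)_{j\ne i})$. Then
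$\Ent[X^i|V]\le\Ent[X^1,\dots,X^m|Y]/m\le\eta$. The quantity $B$ of the joint
sensor is $m$ times that of $(X^i,\lambda^i,V)$. Lemma~\ref{lem:B} and
Eq.~\eqref{eq:identity} give, uniformly in $m$,
\[
\beta P\ge m[\Lambda(\eta)+h-o(1)]+R+D.
\]
This proves the formula and shows that attaining it requires $(R+D)/m\to0$. By
Eqs.~\eqref{eq:prescient} and \eqref{eq:Ifut},
$\EE\ge\Ifut/m\ge\EE_s-\eta-sR/m$ for every $s$. So $\Ifut/m\to\EE$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}(b)]
\emph{Discrete updates.}
Put $K_x=e^{\theta M(x)}$, a strictly positive matrix. Consider the sensor that
applies $K_{X_t}$ at the times of a Poisson process of rate $1/\theta$. Its
rate matrices are $(K_x-1)/\theta$. By (C), its steady state $p_\theta$ and its
informations converge to those of the given sensor as $\theta\to0$. Let
$(X,Y)\sim p_\theta$ and $Z\sim K_X(\cdot|Y)$. By Eq.~\eqref{eq:balance},
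\begin{equation}\label{eq:landauer}
\frac{\Ent[Y|X]-\Ent[Z|X]}{\theta}\longrightarrow
\sum_{x,y}\big(M(x)\,p(x,\cdot)\big)_y\log p(x,y)=\Inp.
\end{equation}

\emph{A shared clock.}
Give each input a unit with two registers $y$ and $z$, both ranging over the
sensor's states. Let $u$ be the uniform law on those states. All units read one
clock, a ring of phases whose rates depend on nothing else. The first half of
the ring is an idle phase, left at rate $1/\theta$, followed by a
\emph{stretch} of $2N$ working phases, each left at rate $\Omega$. The clock
also steps backward at rate $1/\Omega$.

Units are frozen in the idle phase. In a working phase, each unit resamples one
register at rate $\Omega^2$. For $1\le j\le N$, it draws
\begin{align*}
z&\sim(1-j/N)\,u+(j/N)\,K_x(\cdot|y)&&\text{in phase }j,\\
y&\sim(1-j/N)\Pr(Y=\cdot\mid X=x,Z=z)+(j/N)\,u&&\text{in phase }N+j.
\end{align*}
The second half of the ring is the same with $y$ and $z$ exchanged. The
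\emph{readout} is $y$ in the first half and $z$ in the second. All sampling
laws are strictly positive, so clock and units together form a sensor.

\emph{Behavior of one unit.}
Let $\Omega\to\infty$. Call a stretch regular if it contains no backward step,
no switch of this unit's input, and a resampling in every phase. The
probability of this tends to one. A regular stretch writes a sample of $K_x$
into the spare register and leaves the other register uniform. Since $K_x$ is
strictly positive, earlier history is forgotten geometrically in the number of
regular stretches. So the law of the readout given the input past converges to
that of the Poisson-updated sensor. At the start of a stretch, the input and
readout have limiting law $p_\theta$, and the spare register is uniform and
independent of them.

Resampling from a law $q$ releases heat $\log[q(\text{new})/q(\text{old})]$.
While the phase and the input are fixed, these terms telescope, and their sum
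is bounded independently of $\Omega$. Irregular stretches, backward steps, and
switches during working phases all occur at vanishing rates. They therefore
contribute a vanishing heat rate.

In a regular stretch, the register resampled from the $j$th law $q_j$ of its
stage enters that phase with conditional law $q_{j-1}$. The mean heat of the
stage is the average of $\sum_j\sum_{w}(q_j(w)-q_{j-1}(w))\log q_j(w)$. As
$N\to\infty$, this Riemann sum tends to the entropy of $q_0$ minus that of
$q_N$. The uniform entropies cancel between the two stages, leaving
\[
\Ent[Y|X,Z]-\Ent[Z|X,Y]=\Ent[Y|X]-\Ent[Z|X].
\]
Stretches occur at limiting rate $1/\theta$. By Eq.~\eqref{eq:landauer}, we can
choose $\theta$, then $N$, then $\Omega$ so that each unit releases heat at a
rate at most $\Inp+\gamma$, while its readout loses at most $\gamma/2$ of
$\Imem$ and of $\Ifut$.

\emph{Assembly.}
The clock's heat rate does not depend on $m$. Because the inputs are
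independent, the joint state's information about their present symbols, or
about their futures, is at least the sum of the readouts' informations about
their own inputs. Lemma~\ref{lem:passive} makes the joint sensor passive with
arbitrarily small further loss.
\end{proof}

\section{Specialization to one semi-Markov input}

Fix a symbol $x$. Write $M=M(x)$ and $\bar p=p(\cdot|x)$. Let $D_x$ be the part
of Eq.~\eqref{eq:D} belonging to $x$, divided by $p(x)$, so that
$D=\sum_xp(x)D_x$. We claim that
\begin{equation}\label{eq:DV}
\KL(\bar p\,\|\,e^{sM}\bar p)\le sD_x/4.
\end{equation}
This is an estimate of Donsker--Varadhan type \cite{DV}. Put
$f=e^{sM}\bar p/\bar p$, componentwise. For each pair of states put
$J=\bar p_yk_{y\to y'}(x)$ and $J'=\bar p_{y'}k_{y'\to y}(x)$. The
$s$-derivative of the left side of Eq.~\eqref{eq:DV} is
\[
\sum_{\{y,y'\}}\Big(J+J'-J\frac{f_y}{f_{y'}}-J'\frac{f_{y'}}{f_y}\Big)
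\le\sum_{\{y,y'\}}\big(\sqrt J-\sqrt{J'}\big)^2
\le\frac14\sum_{\{y,y'\}}(J-J')\log\frac J{J'}=\frac{D_x}4,
\]
which proves the claim.

\begin{proof}[Proof of Theorem~\ref{thm:tight}(a)]
It suffices to show that $D\to0$ implies $\Ifut-\Imem\to0$. Let $\tau_+$ and
$\tau_-$ be the times since the last switch and until the next one. Put
$\Phi_x(a)=\int_a^\infty\phi_x$. Given $X=x$, the time $\tau_+$ has density
$\rho\propto\Phi_x$. Given also $\tau_-=t$, it has density
$\rho_t(a)=\phi_x(a+t)/\Phi_x(t)$. From Ref.~\cite{MC},
$\Ifut-\Imem=\I[Y;\tau_-|X]$ and $p(\cdot|x,\tau_+=a)=e^{aM}v$ for a
probability vector $v$.

Consider the linear map
\[
\Gamma g=\int_0^\infty g(a)\,(e^{aM}v-\bar p)\,da
\]
from $L^1(0,\infty)$ to $\ell^1$. Its norm is at most $2$ for every sensor. It
sends the right translate $\rho(\cdot-s)$ to $e^{sM}\bar p-\bar p$. The norm of
this vector tends to zero, by Eq.~\eqref{eq:DV} and Pinsker's inequality.

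Nyman's theorem \cite{Nyman} states that the right translates of a function in
$L^1(0,\infty)$ span a dense subspace, provided that $0$ lies in its support
and its Laplace transform has no zero in $\operatorname{Re}\zeta\ge0$. The
transform of $\rho$ equals $1$ at $\zeta=0$. Elsewhere it is proportional to
$(1-\widehat\phi_x(\zeta))/\zeta$, which is nonzero because $\phi_x$ is a
density. Hence $\|\Gamma g\|_1\to0$ for every $g$. Taking $g=\rho_t$ shows that
$\|p(\cdot|x,t)-p(\cdot|x)\|_1\to0$.

Now use the measure that keeps the laws of $(X,\tau_+,Y)$ and $(X,\tau_-)$ but
makes $\tau_-$ independent of $(\tau_+,Y)$ given $X$. Under it, the ratio
$L=p(Y|X,\tau_-)/p(Y|X)$ tends to $1$ in mean. This ratio is a conditional
expectation of $L_0=\rho_{\tau_-}(\tau_+)/\rho(\tau_+)$, whose law does not
depend on the sensor. Moreover,
$\av{L_0\log L_0}=\I[\tau_+;\tau_-|X]\le\EE<\infty$. By Jensen's inequality
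the variables $L\log L$ are uniformly integrable. Therefore
$\I[Y;\tau_-|X]=\av{L\log L}\to0$.
\end{proof}

\begin{proof}[Proof of Eq.~\eqref{eq:example}]
Theorem~\ref{thm:dich} gives $\kappa>0$. At time $t/r_x$ into a dwell, the
intensity is $r_xt/(1+t)$, while its mean given $x$ is $r_x/2$. The one-state
sensor therefore has $D=0$ and
\[
R=\nu\int_0^\infty te^{-t}\log\frac{2t}{1+t}\,dt=\nu(\log2-\gamma_E).
\]

For the second inequality, view each dwell as two exponential stages of rate
$r=r_x$. The stages are equally likely given $x$, and the future is independent
of $Y$ given the symbol and the stage. Let $q_1$ and $q_2$ be the laws of $Y$
in the two stages. Then $q_1+q_2=2\bar p$ and $(r-M)q_2=rq_1$. It follows that
\[
q_2=2r(2r-M)^{-1}\bar p=\int_0^\infty2re^{-2rs}\,e^{sM}\bar p\,ds.
\]
Convexity and Eq.~\eqref{eq:DV} give $\KL(\bar p\|q_2)\le D_x/(8r)$.

Put $\omega=q_2/\bar p-1\in[-1,1]$. Elementary bounds on the logarithm give
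\begin{align*}
\I[Y;\text{stage}\mid X=x]
&=\tfrac12\sum\bar p\,\big[(1+\omega)\log(1+\omega)+(1-\omega)\log(1-\omega)\big]
\le\log2\sum\bar p\,\omega^2,\\
\KL(\bar p\|q_2)
&=\sum\bar p\,\big[\omega-\log(1+\omega)\big]
\ge(1-\log2)\sum\bar p\,\omega^2.
\end{align*}
Average over $x$ and use $r_x\ge4$. The result is
\[
D\ge\frac{32(1-\log2)}{\log2}\,(\Ifut-\Imem)\ge14\,(\Ifut-\Imem).\qedhere
\]
\end{proof}

\end{document}
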